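# Partial Fourier Transform by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

How little is needed to prove that $2M+1$ consecutive Fourier coefficients of a vector $\boldsymbol a$ of size $N$ can be estimated in $O(N+M\log M)$ time? Park, Jang and Kang obtained this bound, with error $\epsilon\|\boldsymbol a\|_1$ for any fixed $\epsilon$, when $N$ has only small prime factors. Their argument factors $N$, approximates twiddle factors by minimax polynomials, and combines several FFTs.

This note proves the bound for every $N$ by rounding the sample positions to a grid and applying one FFT. The only analytic fact used is that a chord is no longer than its arc. Two independent supplements make the dependence on $\epsilon$ logarithmic and recover the guarantees for the original algorithm itself.

## 1 Introduction

Why is a narrow band of the spectrum cheaper to estimate than the whole? Write $[\nu]=\{0,\dots,\nu-1\}$ and $\omega(x)=e^{-2\pi ix}$. The discrete Fourier transform (DFT) of $\boldsymbol a\in\mathbb C^N$ is

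$$\hat a_m=\sum_{n\in[N]}a_n\,\omega(mn/N),\qquad m\in\mathbb Z.$$

The task is this: *given $\boldsymbol a$, an integer center $\mu$, an integer radius $M$ and a tolerance $\epsilon$, find every $\hat a_{\mu+t}$ with $|t|\le M$ to within $\epsilon\|\boldsymbol a\|_1$.*

Park, Jang and Kang (2020), hereafter PJK, solve it with their Partial Fourier Transform (PFT). Their main result is Theorem 3, read together with the error bound of their Theorem 4. It gives time $O(N+M\log M)$ for fixed $\epsilon$ and $b$, provided that $N$ is $b$-smooth, meaning that its prime factors are at most $b$.

The following argument is shorter and needs no condition on $N$. Take $\mu=0$ for the moment, and let $p$ be the least power of two with $p\ge2\pi M/\epsilon$. For $|t|\le M$,

$$\Big|\sum_n a_n\,\omega\Big(t\,\frac nN\Big)-\sum_n a_n\,\omega\Big(t\,\frac{\lfloor pn/N\rfloor}{p}\Big)\Big|\le\frac{2\pi M}{p}\|\boldsymbol a\|_1\le\epsilon\|\boldsymbol a\|_1 .$$

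Once terms with the same value of $\lfloor pn/N\rfloor$ are collected, the second sum is a DFT of size $p=O(M)$.

Theorems 1 and 2 state this for arbitrary $\mu$, and Appendices A.1 and A.2 contain the complete proof. Nothing else in the note is needed for them.

## 2 Related Work

The tools used here are classical, and they come from three lines of work.

**Partial transforms.** Sorensen, Burrus and Jones (1988) compute a band of coefficients exactly by factoring the DFT. The subband DFT of Shentov et al. (1995) approximates a band using sums of adjacent samples and a shorter transform. It is a close precedent for Algorithm 1 when $p$ divides $N$. PJK use polynomial approximation, and Parada, Wu Fung and Osher (2024) follow their derivation. PJK also describe the standard modulation used in Section 3.2, and suggest re-sampling in a footnote without analyzing it.

**Nonuniform FFTs.** The same complexity bound follows from nonuniform FFTs with nodes $n/N$. Dutt and Rokhlin (1993) use a Gaussian window; Barnett, Magland and af Klinteberg (2019) review later windows. Anderson and Dahleh (1996) use a Taylor expansion about a nearby grid point, which is the shortest earlier route I know. Ruiz-Antolín and Townsend (2018) replace it with a Chebyshev expansion.

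**Interpolation onto a grid.** Press and Rybicki (1989) and Henson (1992), the latter following Brandt, distribute samples onto a grid with interpolation weights and then apply an FFT. This is the closest earlier work, since rounding is its order-zero case. The binomial series in Appendix A.3 is the Newton form of such interpolation, familiar from fractional delay filters (Depalle and Tassart, 1996; Candan, 2007).

Rounding to a grid is folklore, and I do not claim it as a new algorithm. The observation here is that it alone gives the PJK bound, with the smoothness hypothesis removed.

## 3 Proposed Method

### 3.1 Overview

Two questions account for the simplification.

1. **Where should the accuracy come from?** PFT selects a grid and then raises a polynomial degree until the tolerance is met. Since $\epsilon$ is fixed, one can keep the degree at zero and refine the grid by a constant factor. This removes the approximation theory.
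2. **Must the grid size divide $N$?** PFT needs equal blocks in order to form a matrix product. Adding up the samples in a block works for unequal and even empty blocks. This removes the search for a divisor, and with it the smoothness hypothesis.

As in PJK, time counts exact arithmetic operations, and data-independent constants such as roots of unity are precomputed. Throughout, $1\le M\le N$ and $0<\epsilon<1$. The case $M=0$ is a single sum, and a larger tolerance is a weaker requirement.

### 3.2 Rounding of sample positions

Let $p$ be any positive integer, possibly larger than $N$. For $n\in[N]$ put

$$y_n=a_n\,\omega(\mu n/N),\qquad k_n=\lfloor pn/N\rfloor\in[p].$$

Then $|y_n|=|a_n|$ and

$$\hat a_{\mu+t}=\sum_{n\in[N]}y_n\,\omega(tn/N).\tag{1}$$

The algorithm replaces $n/N$ in (1) by $k_n/p$.

> **Algorithm 1: Partial transform by rounding**
>
> **Input:** $\boldsymbol a$, $M$, $\mu$, $\epsilon$.
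> **Output:** estimates $E_t$ of $\hat a_{\mu+t}$ for $|t|\le M$.
>
> 1. Let $p$ be the least power of two with $p\ge2\pi M/\epsilon$, and set $\boldsymbol c=0\in\mathbb C^p$.
> 2. For each $n\in[N]$, add $y_n$ to $c_{k_n}$.
> 3. Compute the size-$p$ DFT $\hat{\boldsymbol c}$ by FFT, and return $E_t=\hat c_{\,t\bmod p}$.

### 3.3 Theoretical analysis

#### 3.3.1 Time complexity

The running time does not depend on how $N$ factors (proof in Appendix A.1).

**Theorem 1.** *For fixed $\epsilon$ and every $N$, Algorithm 1 takes $O(N+M\log M)$ time.*

#### 3.3.2 Approximation bound

The accuracy is the one guaranteed by PJK (proof in Appendix A.2).

**Theorem 2.** *The output of Algorithm 1 satisfies $|\hat a_{\mu+t}-E_t|\le\epsilon\|\boldsymbol a\|_1$ for all integers $|t|\le M$.*

## 4 Comparison

This section answers three questions.

- **Q1. Simplicity (Section 4.1).** Which steps of the earlier proofs disappear?
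- **Q2. Tolerance (Section 4.2).** What happens when $\epsilon$ is not fixed?
- **Q3. The original algorithm (Section 4.3).** What if the theorem is read as a statement about PFT itself?

### 4.1 Ingredients of the proofs

| Route | Error estimate rests on | FFTs | Work after the FFT |
|---|---|---|---|
| PJK | Rescaled and translated minimax polynomials | One per polynomial coefficient | Recombination and twiddling |
| Taylor or Chebyshev expansion | A separated expansion and its remainder | One per term | Recombination |
| Window function | Poisson summation and tail bounds | One | Deconvolution |
| Lagrange weights | The interpolation remainder | One | None |
| This note | Chord $\le$ arc | One | None |

The PJK proof also needs a lemma on divisors of smooth numbers. The Taylor route needs rounding, the triangle inequality and the FFT, as this note does. It then goes on to expand the residual exponential, bound the remainder, choose a degree, separate the variables and recombine the transforms. Theorems 1 and 2 use none of these further steps.

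### 4.2 Dependence on the tolerance

Algorithm 1 pays for its simplicity with a grid of size proportional to $M/\epsilon$, so it is not a practical substitute for PFT at high precision. This does not weaken the theorem, because PJK fix $\epsilon$ and state no rate in it. If a rate is wanted, the binomial series gives the usual bound for window-based nonuniform FFTs (proof in Appendix A.3).

**Theorem 3.** *For every $N$, estimates with the accuracy of Theorem 2 can be computed with one FFT in time $O(N\log(2/\epsilon)+M\log M)$. The implied constant is absolute.*

### 4.3 The original algorithm

PFT assumes $N=pq$ with $p,q>1$. Let $\delta_r(\xi)$ be the least uniform error in approximating $e^{\pi ix}$ on $[-\xi,\xi]$ by a polynomial of degree less than $r$. Put $\xi_r=\sup\{\xi\ge0:\delta_r(\xi)\le\epsilon\}$.

PFT takes the least $r$ with $\xi_r\ge M/p$, and the best approximation $P(x)=\sum_{j\in[r]}w_jx^j$ on $[-\xi_r,\xi_r]$. With $m=\mu+t$, it computes

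$$C_{kj}=\sum_{l\in[q]}a_{qk+l}\;\omega\Big(\frac{\mu(l-q/2)}N\Big)\,w_j\Big(1-\frac{2l}q\Big)^j,$$

$$E^{\rm PFT}_t=\omega\Big(\frac m{2p}\Big)\sum_{j\in[r]}\Big(\frac tp\Big)^j\sum_{k\in[p]}C_{kj}\,\omega\Big(\frac{mk}p\Big),\tag{2}$$

using FFTs for the sums over $k$.

This amounts to rounding each position to the midpoint of its cell and applying a polynomial correction. That view gives the literal statements of PJK's Theorems 3 and 4 without citing their lemmas (proof in Appendix A.4).

**Theorem 4.** *Fix $\epsilon$ and $b\ge2$. If $N$ is composite and $b$-smooth, then PFT with a suitable divisor $p$ takes $O(N+M\log M)$ time. For every admissible $p$, its error is at most $\epsilon\|\boldsymbol a\|_1$ at each $|t|\le M$.*

## 5 Conclusions

At fixed accuracy, frequencies of size at most $M$ cannot distinguish positions that differ by a small multiple of $1/M$. One pass over the input therefore reduces the partial transform to a single DFT of size $O(M)$. Polynomial approximation improves the dependence on the tolerance, but the bound $O(N+M\log M)$ needs neither it nor a factorization of $N$. Appendix B gives the same proof in two dimensions.

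## References

- C. Anderson and M. D. Dahleh. Rapid computation of the discrete Fourier transform. *SIAM J. Sci. Comput.* 17, 1996.
- A. H. Barnett, J. Magland and L. af Klinteberg. A parallel nonuniform fast Fourier transform library based on an "exponential of semicircle" kernel. *SIAM J. Sci. Comput.* 41, 2019. arXiv:1808.06736.
- Ç. Candan. An efficient filtering structure for Lagrange interpolation. *IEEE Signal Process. Lett.* 14, 2007.
- J. W. Cooley and J. W. Tukey. An algorithm for the machine calculation of complex Fourier series. *Math. Comp.* 19, 1965.
- P. Depalle and S. Tassart. Fractional delay lines using Lagrange interpolators. *Proc. ICMC*, 1996.
- A. Dutt and V. Rokhlin. Fast Fourier transforms for nonequispaced data. *SIAM J. Sci. Comput.* 14, 1993.
- V. E. Henson. *DFTs on irregular grids: the anterpolated DFT.* Report NPS-MA-92-006, Naval Postgraduate School, 1992.
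- R. Parada, S. Wu Fung and S. Osher. Fast partial Fourier transforms for large-scale ptychography. arXiv:2408.03532, 2024.
- Y. Park, J.-G. Jang and U Kang. Fast partial Fourier transform. arXiv:2008.12559, 2020.
- W. H. Press and G. B. Rybicki. Fast algorithm for spectral analysis of unevenly sampled data. *Astrophys. J.* 338, 1989.
- D. Ruiz-Antolín and A. Townsend. A nonuniform fast Fourier transform based on low rank approximation. *SIAM J. Sci. Comput.* 40, 2018. arXiv:1701.04492.
- O. Shentov, S. K. Mitra, A. Hossen and U. Heute. Subband DFT, Part I: Definition, interpretation and extensions. *Signal Processing*, 1995.
- H. V. Sorensen, C. S. Burrus and D. L. Jones. A new efficient algorithm for computing a few DFT points. *Proc. IEEE ISCAS*, 1988.

## A Proofs

### A.1 Proof of Theorem 1

Forming $\boldsymbol c$ and reading off the output take $O(N+p)$ operations. The transform evaluates $f(z)=\sum_kc_kz^k$ at the $p$-th roots of unity. Writing $f(z)=f_0(z^2)+zf_1(z^2)$ reduces this to two transforms of size $p/2$ and $O(p)$ further operations, for a total of $O(p\log p)$ (Cooley and Tukey, 1965). Since $p<4\pi M/\epsilon$ and $\epsilon$ is fixed, the time is $O(N+M\log M)$. $\square$

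### A.2 Proof of Theorem 2

By construction,

$$E_t=\sum_{k\in[p]}c_k\,\omega(tk/p)=\sum_{n\in[N]}y_n\,\omega(tk_n/p).$$

Subtract this from (1). Since $|\omega(x)-\omega(x')|\le2\pi|x-x'|$ and $0\le n/N-k_n/p<1/p$,

$$|\hat a_{\mu+t}-E_t|\le\sum_{n\in[N]}|a_n|\,\frac{2\pi|t|}{p}\le\epsilon\|\boldsymbol a\|_1.\qquad\square$$

### A.3 Proof of Theorem 3

Let $p$ be the least power of two with $p\ge4\pi M$, and let $r=\lceil\log_2(2/\epsilon)\rceil$. Write $pn/N=k_n+\theta_n$, so that $0\le\theta_n<1$.

For $|t|\le M$, the number $z=\omega(t/p)$ has argument $-2\pi t/p\in[-\tfrac12,\tfrac12]$. Hence $|z-1|\le\tfrac12$, and the binomial series for the principal power gives

$$\omega(tn/N)=z^{k_n}z^{\theta_n}=z^{k_n}\sum_{j\ge0}\binom{\theta_n}{j}(z-1)^j.$$

Each factor of $\binom{\theta_n}j=\prod_{s\in[j]}\frac{\theta_n-s}{s+1}$ has modulus at most $1$. The terms with $j\ge r$ therefore contribute at most $2^{1-r}\le\epsilon$. By (1), $|\hat a_{\mu+t}-Q(z)|\le\epsilon\|\boldsymbol a\|_1$, where

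$$Q(Z)=\sum_{j\in[r]}(Z-1)^jQ_j(Z),\qquad Q_j(Z)=\sum_{n\in[N]}y_n\binom{\theta_n}jZ^{k_n}.$$

Each binomial coefficient follows from the previous one in $O(1)$ operations, so forming all the $Q_j$ costs $O(r(N+p))$. Multiplying by $Z-1$ modulo $Z^p-1$ costs $O(p)$, so Horner's rule gives $Q\bmod(Z^p-1)$ in $O(rp)$ operations. Since $z^p=1$, one FFT of size $p$ then yields every required $Q(z)$. The time bound follows from $p<8\pi M\le8\pi N$. $\square$

### A.4 Proof of Theorem 4

**The definition.** First we check that $P$ exists and has error at most $\epsilon$, which PJK use implicitly.

Taylor's theorem gives $\delta_r(\xi)\le(\pi\xi)^r/r!$, so a suitable $r$ exists. A polynomial with error below $1$ on $[-\xi,\xi]$ has a real part that alternates in sign at the integers there. Its degree is then at least $2\lfloor\xi\rfloor$, so $\xi_r$ is finite. A best approximation exists because the space of polynomials is finite-dimensional. Finally, the substitution $x\mapsto\xi'x/\xi$ gives $\delta_r(\xi)\le\delta_r(\xi')+\pi(\xi-\xi')$ for $0<\xi'\le\xi$. Hence $\delta_r(\xi_r)\le\epsilon$.

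**Time.** Let $p$ be the least divisor of $N$ with $p>1$ and $p\ge M/b$. Dividing $N$ by one of its prime factors gives such a divisor, so $p<N$. If $p$ is prime, then $p\le b$. Otherwise, removing a prime factor from $p$ takes it below $M/b$, so $p<M$. Thus

$$M/b\le p\le\max(b,M).$$

As $M/p\le b$, the Taylor estimate bounds $r$ in terms of $\epsilon$ and $b$. The even–odd split in A.1, performed modulo a prime $\ell\le b$ dividing $p$, reduces a transform to $\ell$ transforms of size $p/\ell$ and $O(bp)$ operations. Each FFT therefore costs $O(bp\log p)$.

Counting as PJK do, the sums over $l$, $k$ and $j$ cost $O(rN)$, $O(rbp\log p)$ and $O(rM)$. The total is $O(N+M\log M)$. The same count applies to any divisor $p=\Theta(M)$.

**Error.** For $n=qk+l$ we have $k_n=k$. Put $x_n=t(1-2l/q)/p$, so that $|x_n|\le M/p\le\xi_r$. Substituting $C_{kj}$ into (2), and rewriting (1), gives

$$E_t^{\rm PFT}=\sum_ny_n\,\omega\Big(\frac{t(k_n+\frac12)}p\Big)P(x_n),\qquad \hat a_{\mu+t}=\sum_ny_n\,\omega\Big(\frac{t(k_n+\frac12)}p\Big)e^{\pi ix_n}.$$

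The $n$-th terms differ by at most $\epsilon|a_n|$. Summing over $n$ gives the bound. $\square$

## B Two-Dimensional Transform

For an array $\boldsymbol a$ of size $N_1\times N_2$, let

$$\hat a_{m_1,m_2}=\sum_{n_1,n_2}a_{n_1,n_2}\,\omega(m_1n_1/N_1+m_2n_2/N_2).$$

Given radii $1\le M_d\le N_d$ for $d=1,2$, put $N=N_1N_2$ and $M=M_1M_2$. PJK's Theorems 5 and 6 give time $O(N+M\log M)$ for smooth $N_1,N_2$, with error $(\epsilon^2+2\epsilon)\|\boldsymbol a\|_1$. Rounding again removes the hypothesis.

**Theorem 5.** *For fixed $\epsilon$ and all $N_1,N_2$, the coefficients with $|m_d-\mu_d|\le M_d$ for $d=1,2$ can be estimated to within $\epsilon\|\boldsymbol a\|_1$ in $O(N+M\log M)$ time.*

*Proof.* Let $p_d$ be the least power of two with $p_d\ge4\pi M_d/\epsilon$. Starting from a zero array of size $p_1\times p_2$, add each $a_{n_1,n_2}\,\omega(\mu_1n_1/N_1+\mu_2n_2/N_2)$ to the cell $(\lfloor p_1n_1/N_1\rfloor,\lfloor p_2n_2/N_2\rfloor)$. Apply FFTs to the rows and then the columns, and read the estimates at the indices $(m_d-\mu_d)\bmod p_d$.

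Since $p_1p_2=O(M)$, this takes $O(N+M\log M)$ time. Rounding changes each exponential by at most $2\pi(M_1/p_1+M_2/p_2)\le\epsilon$, and summing as in A.2 gives the error bound. $\square$
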